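# A threshold for undecidable convergence of a quadratic programming iteration for monotone affine variational inequalities

Claude

*Autonomous unpublished manuscript*

Ferris and Mangasarian proposed solving a monotone affine variational inequality by a sequence of convex quadratic programs with a proximal parameter $\gamma\ge0$. We ask whether one can tell from rational problem data if this iteration converges from every starting point. For positive definite matrices whose numerical range has slope at most $\sqrt3$, a rank test gives the answer. If $\sqrt3$ is replaced by any larger number, the question is undecidable for every rational $\gamma\ge0$, even for linear complementarity problems. On polytopes it is undecidable for a single fixed matrix. Any direct sum of twenty copies of a rational positive semidefinite matrix will do, provided that its numerical range crosses an explicit hyperbola and the quadratic programs are strongly convex.

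Keywords: Variational inequalities, linear complementarity problem, projection methods, global convergence, undecidability.

## 1. Introduction

Let $M$ be a positive semidefinite $n\times n$ real matrix, possibly nonsymmetric. The monotone affine variational inequality asks for an $\bar x\in X$ with

$$(x-\bar x)^{\mathrm T}(M\bar x+q)\ge0,\quad\forall x\in X:=\{x\mid Ax\ge b,\ x\ge0\}.\tag{1}$$

The case $X=\mathbb R^n_+$ is the linear complementarity problem (LCP). Ferris and Mangasarian [5] bounded the distance from a point to the solution set of (1) by means of one convex quadratic program. This led them to the iteration

$$x^{k+1}\in\arg\min_{x\in X}\ (x-x^k)^{\mathrm T}(Mx+q)+\frac\gamma2\|x-x^k\|^2,\qquad\gamma\ge0,\tag{2}$$

whose convergence they left open. We assume throughout that $X\neq\emptyset$ and that $H:=M+M^{\mathrm T}+\gamma I$ is positive definite. Then $x^{k+1}$ is the projection on $X$, in the norm defined by $H$, of

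$$Tx^k-H^{-1}q,\qquad T:=H^{-1}(M^{\mathrm T}+\gamma I).\tag{3}$$

For $\gamma=0$ this is also observed in [4, proposition 6.6]. The fixed points of (2) are the solutions of (1). We call (2) *globally convergent* if it converges from every $x^0\in\mathbb R^n$.

Our question is whether a complete convergence theory for (2) can exist: is there a test on the data that recognizes global convergence?

Sufficient conditions are classical. The contraction arguments of Pang and Chan [12] and Dafermos [3] apply when $\|T\|_H<1$, and Tseng [13] treats projection methods under a cocoercivity condition. In the other direction, Blondel, Bournez, Koiran and Tsitsiklis [2] proved that global convergence is undecidable for saturated linear systems and for continuous piecewise affine maps. See also Löfberg [9] for linear model predictive control, and [1] for replicator dynamics in general matrix games. These results do not cover (2). The system matrix in [2] is arbitrary and stores the program. Here $T$ is tied to a monotone problem, and we shall allow it to be one fixed matrix of norm arbitrarily close to 1.

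For positive definite $M$ with symmetric part $S$, put

$$\theta(M):=\|S^{-1/2}(M-S)S^{-1/2}\|=\max_{0\ne y\in\mathbb C^n}\frac{|\operatorname{Im}y^*My|}{\operatorname{Re}y^*My}.$$

In section 2 we show that global convergence is decidable when $\theta(M)\le\sqrt3$ (proposition 1), and we prepare two tools. In section 3 we prove undecidability on polytopes for a fixed matrix whose numerical range crosses a certain hyperbola (theorem 4). We then prove it for positive definite LCPs of unrestricted order with $\theta(M)\le\theta_0$, for every $\theta_0>\sqrt3$ (theorem 8). Both theorems hold for rational $\gamma\ge0$. They concern the iteration only, since the problems themselves can be solved by finite methods.

As in [2], we reduce from Hooper's immortality problem [7]. The main work is to store a Turing machine in the faces of one polytope while controlling every orbit. Cycles near roots of unity, which serve as our clock, were used by Goujaud, Taylor and Dieuleveut [6] to obtain counterexamples for the heavy-ball method.

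Our notation is as follows. The Euclidean projection on $C$ is $\Pi_C$, and $\|x\|_H^2=x^{\mathrm T}Hx$. We regard $\mathbb C^m$ as $\mathbb R^{2m}$ with inner product $\langle z,z'\rangle=\operatorname{Re}z^*z'$, and the words subspace, half-space and rational refer to this real structure. Half-spaces have the origin on their boundary. The imaginary unit is $\mathrm i$. The numerical range of $M$ is the convex set $\{y^*My\mid y\in\mathbb C^n,\ \|y\|=1\}$. A *lattice function* is built from finitely many rational affine functions by taking maxima and minima. It can always be written as a maximum of minima.

## 2. Preliminary results

We first settle the nonexpansive case. The assertion for $\|T\|_H<1$ is the classical one [3, 12].

PROPOSITION 1

(*Rank test up to the threshold*)

Let $M$ be positive definite, let $\bar x$ solve (1) and let $\|T\|_H\le1$. Let $L$ consist of those $d$ in the null space of $H-T^{\mathrm T}HT$ that are orthogonal to the normals of all constraints active at $\bar x$. Then (2) is globally convergent if and only if

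$$d,Td,\dots,T^{n-1}d\in L\ \Rightarrow\ d=0.\tag{4}$$

If $\|T\|_H<1$, then (2) converges linearly. Moreover, $\theta(M)\le\sqrt3$ implies $\|T\|_H\le1$, with strict inequality unless $\gamma=0$ and $\theta(M)=\sqrt3$.

*Proof*

Put $e^k=x^k-\bar x$. Projections are firmly nonexpansive, so

$$\|e^{k+1}\|_H^2+\|Te^k-e^{k+1}\|_H^2\le\|Te^k\|_H^2.$$

This gives linear convergence when $\|T\|_H<1$.

Suppose that $\|e^k\|_H$ decreases to a positive limit. Then $Te^k-e^{k+1}\to0$, so $T$ maps the set of cluster points of $\{e^k\}$ into itself. These points have equal $H$-norms, and hence are annihilated by the positive semidefinite matrix $H-T^{\mathrm T}HT$. Let $d$ be one of them, and let $a$ be the inward normal of an active constraint. Then $a^{\mathrm T}T^kd\ge0$ for all $k$. Since $I-T=H^{-1}M$ is invertible, the partial sums of $\sum T^kd$ are bounded, and so $a^{\mathrm T}T^kd\to0$. Any cluster point of $\{T^kd\}$ therefore violates (4).

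Conversely, let $d\neq0$ violate (4). By the Cayley–Hamilton theorem, $T^kd\in L$ for all $k$, and these vectors have equal $H$-norms. If $d$ is scaled to be small, all points $x^k=\bar x+T^kd$ are feasible and have the same active constraints as $\bar x$. The gradient at $x^{k+1}$ of the objective in (2) is $H(x^{k+1}-x^k)+Mx^k+q=M\bar x+q$. Thus $\{x^k\}$ is a nonconvergent orbit of (2).

Finally, $S^{-1/2}MS^{-1/2}$ is normal and has norm $(1+\theta(M)^2)^{1/2}$. If $\theta(M)\le\sqrt3$, then for nonzero $u,w$,

$$|u^{\mathrm T}(M+\gamma I)w|\le2\|u\|_S\|w\|_S+\gamma\|u\|\|w\|\le\|u\|_H\|w\|_H.$$

The first inequality is strict if $\theta(M)<\sqrt3$. It is also strict if $\gamma>0$, since equality would force $u,w$ to be parallel, and then $|u^{\mathrm T}Mw|=\|u\|_S\|w\|_S$. Compactness completes the proof. □

For rational data $\bar x$ can be computed exactly, so (4) is a finite test.

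A *configuration* of a Turing machine consists of a state, a head position and an arbitrary two-sided infinite tape. It is *immortal* if the machine never halts from it. Hooper [7] proved that no algorithm decides whether a given machine has an immortal configuration. We need the following form of a standard encoding [2, 8, 10].

LEMMA 2

From a Turing machine one can compute a lattice function $g$ on $\mathbb R^3$ and a map $\Phi:\mathbb R^3\to\mathbb R^3$ with lattice components, and assign to every configuration a code in $[0,1]^3$, such that:

(i) If $g(x)<1$, then $\Phi(x)\in[0,1]^3$.

(ii) If $x$ codes an immortal configuration, then $g(\Phi^m(x))=0$ for all $m\ge0$.

(iii) If $g(\Phi^m(x))<1$ for all $m\ge0$, then there is an immortal configuration. If in addition $x$ is a code, it codes an immortal configuration.

*Proof*

Call a pair (state, scanned symbol) a control. Number the controls, and also the symbols, by integers in $\{1,\dots,m_0\}$. Put $\ell=2m_0+2$, $f_a(t)=(2a+t)/\ell$ and $I_a=f_a([0,1])$. Code a half-tape $a_1a_2\dots$ by $\sum 2a_k\ell^{-k}$, which lies in $[1/\ell,1-1/\ell]$. Code a configuration with control $e$ by $f_e(1/2)$ followed by the codes of its left and right half-tapes.

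Suppose that the nonhalting control $e$ writes $a'$ and moves right. For each symbol $a$ define a box and an affine map,

$$Q=I_e\times[0,1]\times I_a,\qquad \Phi_Q(x)=\big(f_{e'}(1/2),\ f_{a'}(x_2),\ f_a^{-1}(x_3)\big),$$

where $e'$ consists of the new state and $a$. Treat left moves symmetrically. Then $\Phi_Q$ maps $Q$ into $[0,1]^3$ and performs one step of the machine on codes.

Let $d_Q(x)$ be the smallest of the six slacks of the inequalities defining $Q$. We have $d_Q\ge\ell^{-2}$ at codes in $Q$, and $d_Q\le-1/\ell$ on the other boxes. Put

$$g=\max\{0,\ 1-\ell^2\max_Qd_Q\},\qquad\Phi=\max_Q\big(\Phi_Q+\ell'\min\{0,d_Q\}\big),$$

the latter componentwise. Take $\ell'$ so large that $\Phi=\Phi_Q$ on each $Q$. Since $g(x)<1$ forces $x$ into a box, (i), (ii) and the last assertion of (iii) follow.

An arbitrary orbit that stays in the boxes determines a sequence of controls, writes and reads. By induction, each tape coordinate has the form $f_{a_1}\circ\dots\circ f_{a_r}(t)$, where $t\in[0,1]$ and $a_1,\dots,a_r$ are the symbols written on that side and not yet read again. If $r\ge1$, the next symbol read there is $a_1$. If $r=0$, a new cell is read, and we declare the symbol found to be its initial content. Filling the unread cells arbitrarily gives an immortal configuration. □

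Products of orthogonal projections represent a large class of linear contractions [11]. We need an exact rational version for piecewise linear maps.

LEMMA 3

Let the components of $\Psi:\mathbb R^4\to\mathbb R^6$ be maxima of minima of rational linear forms. One can compute $N_1$ and $\kappa>0$ with the following property. Given $\nu_1,\dots,\nu_6\in\mathbb Q(\mathrm i)$ of modulus at most $\kappa/4$, one can compute rational subspaces or half-spaces $D_1,\dots,D_{N_1}$ of $\mathbb C^8$ such that

$$\Pi_{D_{N_1}}\cdots\Pi_{D_1}(y,0)=(\nu_1\Psi_1(y),\dots,\nu_6\Psi_6(y),0,0),\quad\forall y\in\mathbb R^4.$$

*Proof*

Call the real and imaginary parts of the first six coordinates the registers $y_1,\dots,y_{12}$. The remaining four real coordinates form a vector $u$, which is zero before and after each of the following operations.

(a) For rational $0<r\le1$, Lagrange's four-square theorem gives $\beta\in\mathbb Q^4$ with $1+\|\beta\|^2=1/r$. Projecting on $\{u=y_j\beta\}$ and then on $\{u=0\}$ multiplies $y_j$ by $r$.

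(b) Projecting in turn on $\{u_1=y_j\}$, $\{y_j=0\}$, $\{u_1=-y_j\}$ and $\{u=0\}$ multiplies $y_j$ by $-1/4$.

(c) Halving $y_j$ and projecting in turn on $\{u_1=y_l\}$, $\{u_1=y_j\}$ and $\{u=0\}$ replaces $(y_j,y_l)$ by $((y_j+y_l)/4,\ y_l/2)$.

(d) One projection replaces $y_j$ by $0$, or by $\max\{y_j,0\}$.

In particular, six projections suffice to multiply a register by any rational in $[-1/4,1]$.

Call a map of the registers *realizable* if a positive rational multiple of it is a composition of these operations. By positive homogeneity, compositions of realizable maps are realizable. Rescaling the other registers shows that $y_j\leftarrow ry_j$, for any rational $r$, and $y_j\leftarrow y_j+y_l$ are realizable. Hence so are $y_j\leftarrow y_j+ry_l$, $y_j\leftarrow\max\{y_j,y_l\}$ and $y_j\leftarrow\min\{y_j,y_l\}$.

The input occupies four real parts. Use the other two to hold a linear form and a running minimum, and accumulate $\Psi_1,\dots,\Psi_6$ in the six imaginary parts. Then copy each imaginary part into the corresponding real part. For some rational $\kappa>0$, both parts of the $j$th coordinate now equal $\kappa\Psi_j(y)$. Multiply them by $\operatorname{Re}\nu_j/\kappa$ and $\operatorname{Im}\nu_j/\kappa$. Padding with projections on $\mathbb C^8$ makes the number of projections independent of the $\nu_j$. □

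## 3. Undecidability for the monotone affine variational inequality

THEOREM 4

(*Undecidability for a fixed matrix*)

Let $\gamma\ge0$ be rational, and let $M_0$ be a rational positive semidefinite matrix with $M_0+M_0^{\mathrm T}+\gamma I$ positive definite. Suppose that the numerical range of $M_0$ contains a point $\mu$ with

$$(\operatorname{Im}\mu)^2>3(\operatorname{Re}\mu)^2+2\gamma\operatorname{Re}\mu.\tag{5}$$

Let $M$ be the direct sum of twenty copies of $M_0$. Then no algorithm decides, given a rational $q$ and a rational polytope $X$, whether (2) is globally convergent.

The proof rests on a construction that is used again for the LCP. Fix a Turing machine and a number

$$\lambda\in\mathbb Q(\mathrm i),\qquad\rho:=|\lambda|>1,\qquad\lambda^4\notin\mathbb R.\tag{6}$$

We shall define a polytope $P\subset\mathbb C^{10}$ and a vector $c$, and study

$$\Gamma(z):=\Pi_P(\lambda z-c).$$

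Write $z=(v,t,\xi)\in\mathbb C\times\mathbb C\times\mathbb C^8$. The coordinate $v$ is a clock of period $N$, the coordinate $t$ pulls the orbit towards $0$, and $\xi$ holds the data. Each revolution of the clock performs one machine step. The growth $\rho^N$ restores what the projections of lemma 3 lose. If the data fail a test, $|v|$ is reduced and the orbit falls to $0$.

Below, the constants in $O(\cdot)$ are independent of $N$ and computable from $\lambda$ and the machine. We take $N$ large in terms of these constants, so a suitable $N$ is computable.

*The clock.* Put $\omega=\lambda/\rho$. We have $\omega^2\in\mathbb Q(\mathrm i)$, and the only roots of unity in this field are $\pm1,\pm\mathrm i$. By (6), $\arg\omega/2\pi$ is irrational. Its continued fraction gives arbitrarily large $N$, and $N'$ coprime to $N$, with $|\arg\omega/2\pi-N'/N|<N^{-2}$. Choose $v_j\in\mathbb Q(\mathrm i)$ of modulus 1 within $N^{-2}$ of $e^{2\pi\mathrm ijN'/N}$. Clock indices are taken modulo $N$. Then

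$$|\omega v_{j-1}-v_j|\le9N^{-2},\qquad|v_j-v_l|\ge1/N\quad(j\ne l).\tag{7}$$

*The program.* Take $\Phi$ and $g$ from lemma 2 and homogenize the affine functions in them. This gives a map $\Psi$ on $\mathbb R^3\times\mathbb R$ with $\Psi_4(x,u)=\Psi_6(x,u)=u$ and

$$\Psi(x,u)=u\,\big(\Phi(x/u),\ 1,\ g(x/u),\ 1\big)\quad\text{for }u>0.$$

Apply lemma 3 with $\nu_1=\dots=\nu_4=\lambda^{-N}$ and $\nu_5=\nu_6=\lambda^{1-N}$, and put $D_j=\mathbb C^8$ for $j>N_1$. Define subsets of $\mathbb R_-\times\mathbb C^8$ by

$$C_0=\mathbb R_-\times(\mathbb R^4\times\{0\}),\qquad C_j=\mathbb R_-\times\lambda^jD_j\quad(1\le j\le N-2),$$

$$C_{N-1}=\{(\alpha,\zeta)\mid(\alpha,\zeta_5,\zeta_6-1)\in K\},$$

where

$$K=\{(\alpha,\sigma_1,\sigma_2)\in\mathbb R^3\mid\alpha\le\min\{\sigma_1,\sigma_2,-\sigma_1-\sigma_2\}\}.$$

Each $C_j$ is a translate of the sum of a subspace and a simplicial cone, and only finitely many congruence types occur. Hence, for $R\ge1$, the points of $C_j$ of norm at most $R$ lie in a rational simplex $\Delta_j\subset C_j$ of radius $O(R)$. Let $\Sigma_j$ be the intersection of $C_j$ with a rational coordinate cube that is centered at $0$, contains $\Delta_j$, and has half-width $O(R)$ and at least 2.

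For $j=0$ we take $R=3$. The vectors

$$\lambda^j\Pi_{D_{j-1}}\cdots\Pi_{D_1}\zeta,\qquad(\alpha,\zeta)\in\Sigma_0,\quad1\le j\le N-1,\tag{8}$$

then have norms at most some $R_1=O(1)$. Indeed, the norm is at most $\rho^{N_1}\|\zeta\|$ if $j\le N_1$, and at most $\|\Psi(\zeta_1,\dots,\zeta_4)\|$ otherwise. For $j\ne0$ we take $R=3R_1+4$. Thus all the $\Sigma_j$ have radius $O(1)$.

*The polytope.* Put $\delta=N^{-2}$, choose a rational $\Lambda$ with $N^{-3}\le\rho-1-\Lambda\le2N^{-3}$, and define

$$E_j(\alpha,\zeta)=\big((1+\delta\alpha)v_j,\ \ \delta(1+\delta\alpha-N^{-3}),\ \ \delta\zeta\big),\qquad F_j=E_j(\Sigma_j),$$

$$P=\operatorname{conv}(\{0\}\cup F_0\cup\dots\cup F_{N-1}),\qquad c=(0,\Lambda/\delta,0).$$

We say that $a\in P$ is *excluded at* $z$ if

$$\langle\lambda z-c-\Gamma(z),\ a-\Gamma(z)\rangle\le-N^{-4}.$$

The next lemma shows that every orbit either falls to $0$ or follows the clock.

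LEMMA 5

There is an $r_*<1$ with $r_*=1-O(N^{-3})$ such that the following hold.

(i) Let $z^k\in P$ satisfy $\|z^{k+1}-\Gamma(z^k)\|\le N^{-4}$ for all $k$. Then either $\|z^k\|\le N^{-4}$ for some $k$, or $|v^k|\ge r_*$ for all $k$.

(ii) If $\|z\|\le N^{-4}$, then $\Gamma(z)=0$, and all points of all the $F_l$ are excluded at $z$.

(iii) If $z\in P$ and $|v|\ge r_*$, then $\Gamma(z)\in F_j$ for some $j$. The point $0$ and all points of the $F_l$, $l\ne j$, are excluded at $z$. If $z\in F_k$, then $j=k+1$.

*Proof*

(i) Put $h=t/\delta$. The inequalities

$$(1-2N^{-3})|v|\le h\le1,\qquad\|\xi\|\le O(\delta)\,h$$

hold at $0$ and on each $F_j$, hence on $P$. Also $h>0$ on $P\setminus\{0\}$. Let $z\in P$ and $z^+=\Gamma(z)$. Since $0\in P$, we have $\|z^+\|^2\le\langle\lambda z-c,z^+\rangle$, and therefore

$$|v^+|^2+(\Lambda-O(N^{-4}))h^+\le\rho|v||v^+|.$$

If $z^+\ne0$, this forces $v^+\ne0$. Dividing by $|v^+|$ gives

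$$|v^+|\le\rho|v|-(\rho-1)+c_1N^{-3}$$

for a constant $c_1>0$. Put $r_*=1-(c_1+1)N^{-3}/(\rho-1)$. If $\|z^k\|>N^{-4}$ for all $k$, then no $\Gamma(z^k)$ vanishes, and so

$$|v^{k+1}|-r_*\le\rho(|v^k|-r_*).$$

If any $|v^k|-r_*$ were negative, these differences would tend to $-\infty$, which is impossible.

(ii) For $a\in F_l$ we have $\langle\lambda z-c,a\rangle\le O(N^{-4})-\Lambda/2\le-N^{-4}$. Both assertions follow.

(iii) Since $v\in\operatorname{conv}\{0,v_0,\dots,v_{N-1}\}$, there is a $j$ with $\langle v,v_{j-1}\rangle\ge|v|^2$. If $z\in F_k$, we may take $j-1=k$. Then $|v-v_{j-1}|^2\le1-|v|^2=O(N^{-3})$, and (7) gives

$$|\omega v-v_j|=O(N^{-3/2}),\qquad\langle\lambda v,v_j\rangle=\tfrac\rho2\big(|v|^2+1-|\omega v-v_j|^2\big)=\rho+O(N^{-3}).\tag{9}$$

Put $p=\lambda z-c$ and $w_j=(v_j,\delta,0)$. Up to an additive constant,

$$\delta^{-2}\|p-E_j(\alpha,\zeta)\|^2=(1+\delta^2)(\alpha-\hat\alpha)^2+\|\zeta-\hat\zeta\|^2,\tag{10}$$

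where $\delta\hat\zeta$ is the data component of $p$ and

$$\delta(1+\delta^2)\hat\alpha=\langle p-E_j(0,0),w_j\rangle=\langle\lambda v,v_j\rangle-1-\Lambda+O(N^{-4}).\tag{11}$$

By (9), $\hat\alpha=O(1/N)$.

Let $z'=E_j(\alpha',\zeta')$ be the projection of $p$ on $F_j$, and put $r'=1+\delta\alpha'\le1$. The set $C_j$ is stable under decreasing $\alpha$. So either $\alpha'$ can be decreased within $\Sigma_j$, or $\alpha'\le-2$. In both cases $\alpha'\le\hat\alpha$, and hence

$$0\le\langle p-z',w_j\rangle=\delta(1+\delta^2)(\hat\alpha-\alpha')=O(\delta).\tag{12}$$

We have $z'=r'w_j+(0,-\delta N^{-3},\delta\zeta')$, and the data component of $p-z'$ is $O(\delta)$. It follows that

$$\langle p-z',0-z'\rangle\le-\Lambda N^{-3}+O(N^{-4})\le-N^{-4}.$$

Next let $a=E_l(\alpha,\zeta)\in F_l$ with $l\ne j$. Put $r=1+\delta\alpha$ and $d=|v_l-v_j|\ge1/N$. Then

$$a-z'=(r-r')w_j+\big(r(v_l-v_j),\ 0,\ \delta(\zeta-\zeta')\big).$$

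By (9), $\lambda v-r'v_j=(\rho-r')v_j+O(N^{-3/2})$. Using (12) and $\langle v_j,v_l-v_j\rangle=-d^2/2$, we get

$$\langle p-z',a-z'\rangle\le r\Big(-\frac{\rho-1}2d^2+O(N^{-3/2})\,d\Big)+O(N^{-4})\le-N^{-4}.$$

Finally, $\langle p-z',a-z'\rangle\le0$ for $a\in F_j$. Hence $z'=\Gamma(z)$, and the stated points are excluded. □

For the LCP we must allow small changes of scale. A *track* is a finite or infinite sequence $z^k=E_k(\alpha^k,\zeta^k)\in F_k$, $k=0,1,\dots$, with numbers $s_k$ satisfying $|s_k-1|\le N^{-14}$, that obeys the following rule. Whenever the projection of

$$p^k:=(s_k\lambda z^k-c)/s_{k+1}$$

on $E_{k+1}(C_{k+1})$ lies in $E_{k+1}(\Delta_{k+1})$, it equals $z^{k+1}$.

LEMMA 6

Consider a track, and write $s_0\zeta^0=(x,u,0)$ with $x\in\mathbb R^3$ and $u\in\mathbb R$.

(i) If the track is infinite and $|v^k|\ge r_*$ for all $k$, then $u>0$ and $g(\Phi^m(x/u))<1$ for all $m\ge0$.

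(ii) If $\alpha^0=0$, $u=1$ and $x$ codes an immortal configuration, then $|v^k|=1$ along the whole track.

*Proof*

We have $p^k=\lambda z^k-c+O(N^{-12})$. So (10) and (11) hold for $p^k$, with $j=k+1$ and $\hat\zeta=s_k\lambda\zeta^k/s_{k+1}$. As long as $|v^k|\ge r_*$, we have $\hat\alpha=O(1/N)$. If $\alpha^k=0$, then $\langle\lambda v^k,v_{k+1}\rangle=\rho-O(N^{-4})$ by (7), and the choice of $\Lambda$ gives

$$\hat\alpha\ge1/(2N).\tag{13}$$

Consider the steps that produce $z^1,\dots,z^{N-1}$, as long as the preceding points satisfy $|v^k|\ge r_*$. We claim that at the $j$th step

$$s_j\hat\zeta=\lambda^j\Pi_{D_{j-1}}\cdots\Pi_{D_1}(x,u,0),\tag{14}$$

and that $(\alpha^j,\zeta^j)$ is the projection of $(\hat\alpha,\hat\zeta)$ on $C_j$ in the metric (10). Indeed, (14) holds for $j=1$. If it holds for $j$, then $\|\hat\zeta\|\le2R_1$ by (8). Since $C_j$ contains a point of norm at most 1, the projection has norm at most $3R_1+4$. It therefore lies in $\Delta_j$, and the rule applies. For $j\le N-2$ the projection is

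$$\alpha^j=\min\{\hat\alpha,0\},\qquad\zeta^j=\Pi_{\lambda^jD_j}\hat\zeta,\tag{15}$$

which gives (14) for $j+1$.

At $j=N-1$, lemma 3 turns (14) into

$$s_{N-1}\hat\zeta=(\lambda^{-1}\Psi_1,\dots,\lambda^{-1}\Psi_4,\Psi_5,\Psi_6,0,0),$$

evaluated at $(x,u)$. The projection on $C_{N-1}$ leaves the first four data coordinates unchanged. It projects $(\hat\alpha,\hat\sigma)$ on $K$, where

$$\hat\sigma=(\Psi_5/s_{N-1},\ \ u/s_{N-1}-1).$$

Every point of $K$ satisfies $\alpha\le0$ and $\|\sigma\|_\infty\le2|\alpha|$. Since $K$ contains $(-1,\pm1,0)$ and $(-1,0,\pm1)$, every point of its polar cone in the metric (10) satisfies $\|\sigma\|_\infty\le2\alpha$.

In case (i), $|v^{N-1}|\ge r_*$ gives $\alpha^{N-1}=O(1/N)$. Decomposing $(\hat\alpha,\hat\sigma)$ into its projections on $K$ and on the polar cone, we get

$$\|\hat\sigma\|_\infty\le2|\alpha^{N-1}|+2|\hat\alpha-\alpha^{N-1}|=O(1/N).$$

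Hence $u=1+O(1/N)$ and $g(x/u)<1$.

In case (ii), (13) and (15) give $\alpha^j=0$ for $j\le N-2$. Also $\hat\sigma=O(N^{-14})$. By (13), $\hat\alpha\ge2\|\hat\sigma\|_1$, so $(\hat\alpha,\hat\sigma)$ lies in the polar cone and $\alpha^{N-1}=0$.

In both cases $\Phi(x/u)\in[0,1]^3$ by lemma 2. The next projection, on $C_0$, therefore has norm at most 3, and the rule gives

$$s_N\zeta^N=(u\Phi(x/u),u,0),\qquad\alpha^N=\min\{\hat\alpha,0\}.$$

In case (ii), $\alpha^N=0$ by (13). The argument now repeats from $z^N$. □

*Proof of theorem 4*

We first show that, under (6), all orbits of $\Gamma$ converge if and only if the machine has no immortal configuration.

By lemma 5, an orbit in $P$ either reaches the fixed point $0$ or satisfies $|v^k|\ge r_*$ throughout. In the second case, after finitely many terms are dropped, it is an infinite track with all $s_k=1$. Lemmas 6(i) and 2(iii) then give an immortal configuration. Conversely, let $x$ code an immortal configuration and put

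$$z^0=E_0(0,(x,1,0)).\tag{16}$$

By induction, using lemmas 5(iii) and 6(ii), the orbit of $z^0$ has $v^k=v_k$ for all $k$. It does not converge.

It remains to realize $\Gamma$ by (2). Put $\lambda=(\bar\mu+\gamma)/(2\operatorname{Re}\mu+\gamma)$. Condition (5) says that $|\lambda|>1$. Since $\operatorname{Re}\lambda>0$ and $\operatorname{Im}\lambda\ne0$, we have $\lambda^4\in\mathbb R$ only if $|\operatorname{Im}\lambda|=\operatorname{Re}\lambda$. The numerical range is convex and symmetric about the real axis, so this case can be avoided by slightly decreasing $|\operatorname{Im}\mu|$. Rational points are dense in the unit sphere. We may therefore assume that $\mu=e^*M_0e$ for a rational complex unit vector $e$, and that (6) holds.

Group the twenty blocks of $M$ in pairs, as real and imaginary parts, and put $Uz=(z_1e,\dots,z_{10}e)$. Then $U$ is a rational isometry of $\mathbb C^{10}$ into $\mathbb R^n$, and $\langle Uz',MUz\rangle=\langle z',\mu z\rangle$. Take $X=UP$ and $q=(2\operatorname{Re}\mu+\gamma)Uc$. For $x^k=Uz$ and $x=Uz'$, the objective in (2) equals

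$$\tfrac12(2\operatorname{Re}\mu+\gamma)\|z'-(\lambda z-c)\|^2$$

up to a constant. So from $x^1$ onwards, (2) is the iteration of $\Gamma$. A translation of $X$, with the corresponding change of $q$, puts $X$ in the form (1). Hooper's theorem completes the proof. □

*Remark*

The same proof applies to the projection method $x^{k+1}=\Pi_X(x^k-\tau(Mx^k+q))$ with a fixed rational $\tau>0$. Take $\lambda=1-\tau\mu$ and $q=Uc/\tau$. Global convergence is then undecidable whenever the numerical range of the rational matrix $M_0$ contains a nonreal $\mu$ with $\tau|\mu|^2>2\operatorname{Re}\mu$ and $\tau\operatorname{Re}\mu\ne1$. For a nonzero skew-symmetric $M_0$ this covers every rational step size.

EXAMPLE 7

Let $n=40$, and let $M$ consist of twenty copies of one of

$$M_1=\begin{bmatrix}1&-2\\2&1\end{bmatrix},\qquad M_2=\begin{bmatrix}0&-1\\1&1\end{bmatrix}.$$

For $M_1$ we have $\|T\|_H=|1+\gamma+2\mathrm i|/(2+\gamma)$, and we may take $\mu=1+2\mathrm i$. Thus (2) always converges if $\gamma>1/2$, its global convergence is decided by (4) if $\gamma=1/2$, and it is undecidable for each rational $\gamma\in[0,1/2)$.

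The matrix $M_2$ is that of [5, example 5]. Its numerical range contains $r+2\mathrm i\sqrt{r(1-r)}$ for $0\le r\le1$. Taking $r>0$ small shows that theorem 4 applies for each rational $\gamma\in(0,2)$. For $1<\gamma<2$ the spectral radius of $T$ is less than 1. Undecidability can therefore occur although the unconstrained iteration converges linearly.

We now move the program from the constraints into the matrix. By proposition 1, the constant $\sqrt3$ below is best possible.

THEOREM 8

(*Undecidability for positive definite linear complementarity problems*)

Let $\gamma\ge0$ be rational and let $\theta_0>\sqrt3$. No algorithm decides, given $n$, a rational $q$ and a rational positive definite $n\times n$ matrix $M$ with $\theta(M)\le\theta_0$, whether (2) with $X=\mathbb R^n_+$ is globally convergent.

*Proof*

We may assume that $\theta_0$ is rational. Choose a rational $\beta$ with $\sqrt3<2\beta<\theta_0$. Then $\lambda=\frac12+\mathrm i\beta$ satisfies (6). Construct $P$ and $c$ from a given machine.

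*The LCP.* The variables are indexed by points $a\in P$, arranged in $N+1$ groups. Group $j$ consists of the vertices of $E_j(\Delta_j)$, called inner, and the remaining vertices of $F_j$, called outer. One further group consists of the point $0$, which counts as inner. Put

$$G_{aa'}=\langle a,a'\rangle+N^{18},\qquad\Omega_{aa'}=\langle a,\mathrm ia'\rangle,\qquad\tilde q_a=\langle a,c\rangle-N^{18}/2.$$

Let $J$ be diagonal, with entry 1 at outer points and 0 at inner points.

Define a skew-symmetric matrix $W$, indexed by the groups, by $W_{j+1,j}=1=-W_{j,j+1}$ for $j$ modulo $N$. All its other entries are zero. Put $Z=\frac23I+\frac16W^{\mathrm T}W$. Then $Z_{jj}=1$ and $Z_{j+1,j}=0$ for $j$ modulo $N$. Write $G\circ Z$ for the matrix obtained by multiplying each block of $G$ by the corresponding entry of $Z$. For small rational $\varepsilon,\eta>0$ define

$$\tilde H=(1-\varepsilon)G+\varepsilon\,G\circ Z+\varepsilon J,\qquad B=\beta\Omega+\frac\varepsilon2\,G\circ W,$$

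$$M=\eta^{-1}\big(\tfrac12\tilde H-B\big)-\tfrac\gamma2I,\qquad q=\eta^{-1}\tilde q.$$

The matrix $B$ is skew-symmetric. Hence a step $x\mapsto y$ of (2) minimizes

$$\tfrac12y^{\mathrm T}\tilde Hy-y^{\mathrm T}(\tilde Cx-\tilde q),\qquad\tilde C:=\tfrac12\tilde H+B+\tfrac{\eta\gamma}2I,\tag{17}$$

over $y\ge0$. For $j$ modulo $N$, the $(j,j)$ block of $\tilde H$ is that of $G+\varepsilon J$, and the $(j+1,j)$ block of $\tilde C$ is that of $\frac12G+\beta\Omega$.

*The bound on $\theta(M)$.* By the Schur product theorem, $G\circ Z-\frac23G\circ I$ is positive semidefinite. The inner points of each group are affinely independent, so $G\circ I+J$ is positive definite. Hence $\tilde H$ is positive definite.

The matrix $G-\mathrm i\Omega$ is a complex Gram matrix, so $|y^*\Omega y|\le y^*Gy$ for complex $y$. For complex $u$ we also have

$$|u^*Wu|\le\|u\|^2+\tfrac14\|Wu\|^2=\tfrac32u^*Zu.$$

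Thus the matrices $\frac32Z\pm\mathrm iW$ are positive semidefinite, and so are their Schur products with $G$. Since $\beta>3/4$,

$$|y^*By|\le\beta\,y^*Gy+\tfrac34\varepsilon\,y^*(G\circ Z)y\le\frac\beta{1-\varepsilon}\,y^*\tilde Hy.$$

Therefore $\theta(\frac12\tilde H-B)\le2\beta/(1-\varepsilon)$. Choose first $\varepsilon$ and then $\eta$ so small that $M$ is positive definite, $\theta(M)\le\theta_0$, and all entries of $\tilde H-G$ and $\tilde C-\frac12G-\beta\Omega$ have modulus at most $N^{-14}$. These conditions can be checked exactly, so the choice is effective.

*One step.* Consider a step $x\mapsto y$ with $x\ge0$. Write

$$s=\sum x_a,\qquad\sum x_aa=sz,\qquad s^+=\sum y_a,\qquad\sum y_aa=s^+z^+,$$

with $z,z^+\in P$. The optimality conditions for (17) are $w\ge0$ and $y^{\mathrm T}w=0$, where

$$w_a=\langle a,\ s^+z^+-s\lambda z+c\rangle+N^{18}\Big(s^+-\frac{s+1}2\Big)+e_a,\qquad|e_a|\le N^{-14}(s+s^+).\tag{18}$$

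If $y=0$, the component of $w$ at $a=0$ is negative. So $y\ne0$, and some $w_a$ vanishes. Since $\|c\|=O(N^2)$, this gives $|s^+-(s+1)/2|=O(N^{-16})(1+s+s^+)$, and hence

$$|s^+-1|\le\tfrac34|s-1|+O(N^{-16}).$$

Along any orbit, therefore, $|s_k-1|\le N^{-14}$ for all large $k$. If $x^0\ge0$ and $s_0=1$, this holds for all $k$.

Assume now that $s$ and $s^+$ are in this range, and put $p=\lambda z-c$. Subtracting $y^{\mathrm T}w/s^+=0$ from (18) gives

$$0\le w_a=\langle a-z^+,z^+-p\rangle+O(N^{-14}).$$

The point $\Gamma(z)$ is a convex combination of the points $a$, so $\langle p-z^+,\Gamma(z)-z^+\rangle\le O(N^{-14})$. Adding $\langle p-\Gamma(z),z^+-\Gamma(z)\rangle\le0$, we obtain

$$\|z^+-\Gamma(z)\|=O(N^{-7}),\qquad w_a=\langle a-\Gamma(z),\Gamma(z)-p\rangle+O(N^{-5}).\tag{19}$$

In particular, $y_a=0$ whenever $a$ is excluded at $z$.

Suppose further that $x$ is supported on group $j-1$ and $y$ on group $j$. Among nonnegative vectors that are supported on group $j$ and have sum $s^+$, the objective (17) is, up to a constant,

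$$\tfrac12(s^+)^2\,\big\|z^+-(s\lambda z-c)/s^+\big\|^2+\tfrac\varepsilon2\,y^{\mathrm T}Jy.$$

If the projection of $(s\lambda z-c)/s^+$ on $E_j(C_j)$ lies in $E_j(\Delta_j)$, then a vector supported on inner points minimizes both terms. Hence $z^+$ equals that projection. Such steps obey the rule for tracks.

*The orbits.* By (19), lemma 5(i) applies to a tail of any orbit. If some point of the tail has $\|z^k\|\le N^{-4}$, then lemma 5(ii) shows that all later iterates are supported on $a=0$. At that index they satisfy

$$\tilde H_{aa}s_{k+1}=\tilde C_{aa}s_k+N^{18}/2.$$

Here $\tilde C_{aa}>0$ and $\tilde H_{aa}-\tilde C_{aa}=\eta M_{aa}>0$, so the orbit converges.

Otherwise $|v^k|\ge r_*$ along the tail. By lemma 5(iii), the supports eventually pass through the groups cyclically. We obtain an infinite track, and lemmas 6(i) and 2(iii) give an immortal configuration.

Conversely, given an immortal configuration, let $x^0$ consist of the barycentric coordinates of the point (16) in $E_0(\Delta_0)$, with all other components zero. By induction, using lemmas 5(iii) and 6(ii), $x^k$ is supported on group $k$ modulo $N$ and $|v^k|=1$. Since the sums $s_k$ stay near 1, this orbit does not converge. Hooper's theorem completes the proof. □

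COROLLARY 9

Under the hypotheses of theorem 4, and also under those of theorem 8, there is a single rational problem of the stated kind for which no algorithm decides whether (2) converges from a given rational $x^0$.

*Proof*

Apply the construction to a universal Turing machine. A configuration with finitely many nonblank cells has a rational code, so (16) yields a rational starting point. The proofs above show that its orbit either converges or gives an infinite track with $|v^k|\ge r_*$. By lemmas 2 and 6, the latter happens exactly when the configuration is immortal. Deciding convergence would thus solve the halting problem. □

## 4. Conclusion

For rational positive definite problems with $\theta(M)\le\theta_0$, global convergence of the iteration proposed in [5] is decidable exactly when $\theta_0\le\sqrt3$. This holds for every rational $\gamma\ge0$ and remains true on the nonnegative orthant. Beyond the threshold, every checkable sufficient condition for global convergence must miss some convergent problems. On polytopes, undecidability holds for a fixed matrix, and for the matrix $M_1$ of example 7 it begins exactly where nonexpansiveness ends. The LCPs of theorem 8 grow with the machine, and we have not determined whether their global convergence is undecidable in a fixed dimension.
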